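# Optimal sample complexity of the sample average approximation of CVaR-based Wardrop equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonatomic routing games in which agents rank paths by the conditional value-at-risk (CVaR) of an uncertain cost, and the equilibrium is estimated by sample average approximation (SAA). For bounded Lipschitz costs on $n$ paths, Cherukuri's exponential convergence theorem asks for order $n^2\log n$ samples. Under the same hypotheses, we prove a bound whose dependence on $n$ is logarithmic. Let $D$ be the total demand, $L$ the Lipschitz constant, $R$ the range of the costs, $\alpha$ the risk level, and $k=\lceil (LD/R)^2\rceil$. Up to universal constants,
$$\frac{R^2}{\alpha\tau^2}\Big(\log\binom{n+k-1}{k}+\log\frac1\zeta\Big)$$
samples are sufficient, and in the worst case necessary, for all SAA solutions to meet the Wardrop condition within $\tau$ with probability $1-\zeta$. If $LD\le R$ or $n\ge(LD/\tau)^3$, no estimator improves on this by more than a constant factor. For networks with few origin-destination pairs, we show that a sparse estimator can need polynomially fewer samples.

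## I. Introduction

Travelers who fear long delays judge a route by its bad days more than by its average. One model of this behavior lets each agent choose a path with the least conditional value-at-risk. The resulting flow is a CVaR-based Wardrop equilibrium (CWE). A planner usually has observations of the delays but not their distribution, and so computes the equilibrium under the empirical distribution. Since networks have very many paths, guarantees for this procedure are useful only if they grow slowly with the number of paths. This paper determines how many observations the procedure needs and asks whether another procedure can do with fewer.

### Literature review

Cherukuri [1] proved that the SAA solution set $\widehat{\mathcal S}^N$ converges exponentially to the set $\mathcal S$ of CWE. For $L$-Lipschitz costs of range $R$ on $n$ paths, any $\widehat h^N\in\widehat{\mathcal S}^N$ satisfies
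$$\mathbb P^N\big(\operatorname{dist}(\widehat h^N,\mathcal S)>\epsilon\big)\le \frac{3n\lceil n/2\rceil!}{\pi^{n/2}}\Big(\frac{12L\operatorname{diam}(\mathcal H)}{\alpha\delta(\epsilon)}\Big)^{n}\exp\Big(-\frac{\alpha\delta(\epsilon)^2N}{44nR^2}\Big).\tag{1}$$
Here $\mathcal H$ is the set of feasible flows and $\delta$ is a stability modulus of the game. The proof combines the pointwise inequality of [3] with a covering argument. The journal version [2] extends (1) to general CVaR-based variational inequalities and adapts its estimates to routing. For costs that separate in the flow and the uncertainty, it reduces the prefactor to $6n$, while the exponent keeps the factor $1/n$. We know of no lower bounds for this problem.

More is known for optimization. Bugg and Aswani [4] obtain SAA bounds logarithmic in the dimension under budget constraints. Oliveira and Thompson [5] analyze SAA by chaining, and Liu and Tong [6] remove metric entropy from the bounds for convex programs. Risk-averse objectives are treated in [7], [8]. A CWE need not minimize any objective, and the costs here need not be convex or monotone.

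We borrow several techniques. The upper bound uses Talagrand's generic chaining [10] and a variant of Bellec's estimate [11] for localized widths of convex hulls, which rests on Maurey's sampling argument. Defeating an empirical solution by placing independent noise at well-separated points is familiar from [12]. Hiding a fixed point at the end of a long path is due to Hirsch, Papadimitriou and Vavasis [13], and Rubinstein [14] combined this idea with error-correcting codes. Those two works bound queries and running time, whereas our estimators have unlimited computation and see entire sampled cost functions. Approximate equilibria are obtained from concentration of measure in [15], and [16] gives supports of size quadratic in the ratio of Lipschitz constant to accuracy.

### Setup and contributions

We keep the model and the estimator of [1], and allow a more general Lipschitz condition. Our contributions are the following.

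1. We replace the prefactor in (1) by one that is polynomial in $n$ for fixed $LD/R$. We also obtain a larger exponent, which has no factor $1/n$ when stability is measured by the Wardrop gap (Theorem IV.4).
2. We show that the resulting sample size is the exact order needed by SAA. It is also minimax optimal when $LD\le R$ or the number of paths is large (Theorem IV.11).
3. We show that with few origin-destination pairs, a sparse estimator can beat this sample size polynomially (Proposition IV.14).

## II. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $[N]=\{1,\dots,N\}$, $[x]_+=\max(x,0)$, and $\mathbb D(\mathcal A,\mathcal S)=\sup_{x\in\mathcal A}\operatorname{dist}(x,\mathcal S)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide positive universal constants only.

*1) Risk measures.* For $\alpha\in(0,1)$ and a bounded random variable $X$,
$$\operatorname{CVaR}_\alpha[X]=\inf_{t\in\mathbb R}\{t+\alpha^{-1}\mathbb E[X-t]_+\}.$$
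This functional is monotone and commutes with adding constants. Hence it is $1$-Lipschitz in the supremum norm. If $X$ is distributed as $Q(V)$, with $Q$ nonincreasing and $V$ uniform on $[0,1]$, then $\operatorname{CVaR}_\alpha[X]=\alpha^{-1}\int_0^\alpha Q$. In particular,
$$X\ge0,\quad \mathbb P(X>0)\le\alpha\quad\Longrightarrow\quad\operatorname{CVaR}_\alpha[X]=\mathbb E[X]/\alpha.\tag{2}$$

*2) Concentration and chaining.* Put $\psi_f(\lambda)=\log\mathbb Ee^{\lambda(f-\mathbb Ef)}$ and $\phi(x)=e^x-x-1$. Let $f$ be a bounded function of $N$ independent variables, and let $f^{(i)}$ be any bounded function of all but the $i$th. The modified logarithmic Sobolev inequality [9, Theorem 6.6] states that, for all real $\lambda$,
$$\big(\lambda\psi_f'(\lambda)-\psi_f(\lambda)\big)\,\mathbb Ee^{\lambda f}\le\sum_{i=1}^N\mathbb E\big[e^{\lambda f}\phi\big(-\lambda(f-f^{(i)})\big)\big].\tag{3}$$

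The Gaussian width of a bounded Euclidean set $T$ is $\operatorname{wd}(T)=\mathbb E\sup_{x\in T}g^\top x$, where $g$ is standard normal. Let $(Z_x)_{x\in T}$ be a centered process with continuous paths and $\psi_{Z_x-Z_y}(\lambda)\le8\lambda^2\|x-y\|^2$ for all $\lambda,x,y$. Generic chaining and the majorizing measure theorem [10, Theorems 8.5.5 and 8.6.1] give a universal $c_1$ such that, for all $s\ge0$,
$$\mathbb P\Big(\sup_{x,y\in T}|Z_x-Z_y|>c_1\big(\operatorname{wd}(T)+s\operatorname{diam}(T)\big)\Big)\le2e^{-s^2}.\tag{4}$$

*3) Codes.* A code is a subset of $[q]^W$, and its elements are called words. We fix $\eta=1/500$ throughout and use two cases of the Gilbert–Varshamov bound.

**Lemma II.1** *(Existence of large codes):* Let $W\ge1$.

(i) If $q\ge2$, some code has at least $q^{W/9}$ words, any two agreeing in at most $3W/4$ positions.

(ii) If $q\ge(e/\eta)^2$, some code has at least $q^{\lceil\eta W\rceil/2}$ words, any two agreeing in at most $\eta W$ positions.

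*Proof.* If a uniformly random word conflicts with a given word with probability at most $\pi$, then greedy selection yields at least $1/\pi$ words.

For (i) with $q\le3$, Hoeffding's inequality gives $\pi\le e^{-W/8}\le q^{-W/9}$. For $q\ge4$, a union bound gives $\pi\le2^Wq^{-3W/4}\le q^{-W/4}$. For (ii), put $t=\lceil\eta W\rceil$. Then $\pi\le\binom Wtq^{-t}\le(e/(\eta q))^t\le q^{-t/2}$. ∎

## III. Routing game with uncertain costs

A network has a finite set $\mathcal W$ of origin-destination (OD) pairs. Pair $w$ has demand $d_w>0$ and path set $\mathcal P_w$. Put $\mathcal P=\bigcup_w\mathcal P_w$, $n=|\mathcal P|\ge2$, and $D=\sum_wd_w$. The feasible flows form the set
$$\mathcal H=\Big\{h\in\mathbb R^n_{\ge0}\ \Big|\ \sum_{p\in\mathcal P_w}h_p=d_w\text{ for all }w\in\mathcal W\Big\}.$$
The uncertainty $u$ has distribution $\mathbb P$ on a compact set $\mathcal U$. The cost $C_p(h,u)$ of path $p$ is continuous in $h$, measurable in $u$, and takes values in an interval $[m,M]$ of length $R>0$. Agents compare paths through $F_p(h)=\operatorname{CVaR}_\alpha[C_p(h,u)]$, which is continuous in $h$.

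**Definition III.1** *(CWE and Wardrop gaps):* The excess cost of $p\in\mathcal P_w$ is $e_p(h)=F_p(h)-\min_{p'\in\mathcal P_w}F_{p'}(h)$. The *gap* and the *average gap* of $h\in\mathcal H$ are
$$G(h)=\max_{p:\,h_p>0}e_p(h),\qquad \overline G(h)=\frac1D\sum_ph_pe_p(h).$$
A flow is a CWE if $G(h)=0$. The set of CWE is denoted by $\mathcal S$.

The set $\mathcal S$ is the solution set of the variational inequality defined by $F$ and $\mathcal H$, so it is nonempty and compact [1]. We have $\overline G\le G$, and both vanish exactly on $\mathcal S$. Our upper bounds are proved for $G$ and our lower bounds for $\overline G$, so all of them hold for both gaps.

To pass from gaps to distances, define for $\epsilon>0$
$$\kappa(\epsilon)=\inf\{G(h)\mid h\in\mathcal H,\ \operatorname{dist}(h,\mathcal S)>\epsilon\},$$
with $\inf\emptyset=\infty$. This number is positive, because $\overline G$ is continuous and positive on the compact set $\{h\in\mathcal H\mid\operatorname{dist}(h,\mathcal S)\ge\epsilon\}$.

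## IV. Sample average approximation of CWE

Let $\widehat u^1,\dots,\widehat u^N$ be independent samples from $\mathbb P$, and write $\nu=\alpha N$. Let $\widehat{\operatorname{CVaR}}{}^N_\alpha$ be the CVaR under their empirical distribution. Using it in place of $\operatorname{CVaR}_\alpha$ in Section III defines $\widehat F^N$, $\widehat G^N$ and $\widehat{\mathcal S}^N$. From the definitions,
$$G(h)\le\widehat G^N(h)+2\|\widehat F^N(h)-F(h)\|_\infty.\tag{5}$$

**Assumption IV.1** *(Lipschitz costs):* There is a nonzero matrix $A$, with columns $a_p$, $p\in\mathcal P$, such that
$$|C_p(h,u)-C_p(h',u)|\le\|A(h-h')\|$$
for all $h,h'\in\mathcal H$, $u\in\mathcal U$ and $p\in\mathcal P$.

The hypothesis of [1] is the case $A=LI$. Section V uses another choice. Both $F_p$ and $\widehat F^N_p$ inherit the inequality, since CVaR is $1$-Lipschitz in the supremum norm. Define
$$\Lambda=D\max_p\|a_p\|,\qquad k=\lceil\Lambda^2/R^2\rceil,\qquad K=\binom{n+k-1}{k}.$$
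Then $n\le K\le n^k$, and $\Lambda=LD$ when $A=LI$.

### A. Exponential convergence of $\widehat{\mathcal S}^N$

We first show that the difference of two empirical CVaRs is sub-Gaussian at effective sample size $\nu$. The bounded differences inequality would give only $\alpha^2N$.

**Lemma IV.2** *(Increments and bias of the empirical CVaR):* Let $X,Y:\mathcal U\to[m,M]$ be measurable with $|X-Y|\le\Delta$.

(i) The variable $f=\widehat{\operatorname{CVaR}}{}^N_\alpha[X]-\widehat{\operatorname{CVaR}}{}^N_\alpha[Y]$ satisfies $\psi_f(\lambda)\le8\lambda^2\Delta^2/\nu$ for all real $\lambda$.

(ii) $\big|\mathbb E\,\widehat{\operatorname{CVaR}}{}^N_\alpha[X]-\operatorname{CVaR}_\alpha[X]\big|\le R/\sqrt\nu$.

*Proof.* We may assume $m=0$ and $\Delta>0$. Let $x,y\in[0,R]^N$ list the sampled values of $X$ and $Y$. Let $\Sigma_j(x)$ be the sum of the $j$ largest entries of $x$, extended to real $j\in[0,N]$ by linear interpolation. Then $\widehat{\operatorname{CVaR}}{}^N_\alpha[X]=\Sigma_\nu(x)/\nu$.

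(i) Fix $j\in[N]$ and put $f_j=(\Sigma_j(x)-\Sigma_j(y))/j$. Let $x^{(i)}$ be $x$ with its $i$th entry set to zero, and let $\theta_i(x)$ be the $j$th largest entry of $x^{(i)}$. Then
$$\Sigma_j(x)-\Sigma_j(x^{(i)})=[x_i-\theta_i(x)]_+.$$
If this quantity is positive, at most $j-1$ other entries are at least $x_i$. Hence it is positive for at most $j$ indices. Also $|\theta_i(x)-\theta_i(y)|\le\Delta$.

Let $f_j^{(i)}$ be $f_j$ evaluated at $x^{(i)},y^{(i)}$. By the above, $|f_j-f_j^{(i)}|\le2\Delta/j$, and at most $2j$ of these differences are nonzero. Since $\phi(t)\le t^2$ for $|t|\le1$, inequality (3) gives
$$\lambda\psi_{f_j}'(\lambda)-\psi_{f_j}(\lambda)\le8\lambda^2\Delta^2/j\qquad\text{for }|\lambda|\le j/(2\Delta).$$
Integrating the derivative of $\psi_{f_j}(\lambda)/\lambda$ from zero yields $\psi_{f_j}(\lambda)\le8\lambda^2\Delta^2/j$ in this range. Outside it, $|f_j|\le\Delta$ gives $\psi_{f_j}(\lambda)\le2|\lambda|\Delta\le4\lambda^2\Delta^2/j$.

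Now write $\nu=j+\vartheta$, with $j$ an integer and $\vartheta\in[0,1)$. Then
$$f=\frac{(1-\vartheta)j}{\nu}f_j+\frac{\vartheta(j+1)}{\nu}f_{j+1}$$
is a convex combination, whose first term is absent if $j=0$. Hölder's inequality gives $\psi_f(\lambda)\le8\lambda^2\Delta^2/\nu$.

(ii) Represent $x_i=Q(V_i)$ as in Section II, and let $B$ count the indices with $V_i\le\alpha$. Then $\Sigma_B(x)=\sum_iQ(V_i)\mathbf 1\{V_i\le\alpha\}$ has mean $\nu\operatorname{CVaR}_\alpha[X]$. The claim follows from $|\Sigma_B(x)-\Sigma_\nu(x)|\le R|B-\nu|$ and $\mathbb E|B-\nu|\le\sqrt\nu$. ∎

Put $Z_p(h)=\sqrt\nu\,(\widehat F^N_p(h)-\mathbb E\widehat F^N_p(h))$. Part (i) with $Y\equiv(m+M)/2$ and Chernoff's bound, together with part (ii), give
$$\mathbb P^N\big(|Z_p(h)|>\sqrt8Rs\big)\le2e^{-s^2},\qquad \sqrt\nu\,|\widehat F_p^N(h)-F_p(h)|\le R+|Z_p(h)|.\tag{6}$$

To make this uniform in $h$, we use Maurey's grid
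$$\mathcal Z_j=\Big\{\frac Dj\sum_{i=1}^ja_{p_i}\ \Big|\ p_1,\dots,p_j\in\mathcal P\Big\},\qquad|\mathcal Z_j|\le\binom{n+j-1}{j}.$$
Given $h\in\mathcal H$, draw the $p_i$ independently from the distribution $h/D$. The resulting grid point $\xi$ satisfies
$$\mathbb E\xi=Ah,\qquad\mathbb E\|\xi-Ah\|^2\le\Lambda^2/j.\tag{7}$$

**Proposition IV.3** *(Uniform exponential convergence of $\widehat F^N$):* There is a universal constant $c$ such that, under Assumption IV.1, for all $t>0$ and $N\in\mathbb N$,
$$\mathbb P^N\Big(\sup_{h\in\mathcal H}\|\widehat F^N(h)-F(h)\|_\infty\ge t\Big)\le K^c\exp\Big(-\frac{\alpha Nt^2}{10R^2}\Big).$$

*Proof.* Fix a universal integer $b$ with $2c_1/\sqrt b\le3-\sqrt8$. Put $r=R/\sqrt b$ and $\mathcal Z=\mathcal Z_{bk}$. Each point of $\mathcal Z$ is an average of $b$ points of $\mathcal Z_k$, so $|\mathcal Z|\le K^b$. By (7), the cells
$$T_z=\{x\in A\mathcal H\mid\|x-z\|\le r\},\qquad z\in\mathcal Z,$$
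cover $A\mathcal H$. We discard the empty cells.

We first bound the width of a cell. For a standard normal $g$, let $\Gamma$ be the maximum of zero and the numbers $g^\top(z'-z)/\|z'-z\|$, $z'\in\mathcal Z\setminus\{z\}$. Then $\mathbb E\Gamma\le\sqrt{2b\log K}$. For $x=Ah\in T_z$ and $\xi$ as in (7),
$$g^\top(x-z)=\mathbb E_\xi\,g^\top(\xi-z)\le\Gamma\,\mathbb E_\xi\|\xi-z\|\le\Gamma\sqrt{\|x-z\|^2+r^2}\le\sqrt2\,r\Gamma.$$
Hence $\operatorname{wd}(T_z)\le2R\sqrt{\log K}$.

The variable $Z_p(h)$ depends on $h$ only through $Ah$. By Lemma IV.2(i), it satisfies the increment condition for (4). For every path and every cell, apply (4) on the cell and (6) at one fixed point of it. Outside an event of probability at most $4nK^be^{-s^2}$, we get for all $p$ and $h$
$$\sqrt\nu\,|\widehat F^N_p(h)-F_p(h)|\le R+\sqrt8Rs+2c_1R\Big(\sqrt{\log K}+\frac s{\sqrt b}\Big)\le R\big(3s+c_2\sqrt{\log K}\big).$$
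Here $c_2$ is universal, because $K\ge2$. By the Cauchy–Schwarz inequality, the right side is at most $R\sqrt{10(s^2+c_2^2\log K)}$.

Choose $s^2=\nu t^2/(10R^2)-c_2^2\log K$ and $c=b+c_2^2+3$. If this value of $s^2$ is negative, the asserted bound exceeds one. Otherwise $4n\le K^3$ gives the bound for the event that the supremum exceeds $t$. Applying this at $t'<t$ and letting $t'\uparrow t$ finishes the proof. ∎

We now state the main convergence result. As in (1), $\delta(\epsilon)>0$ is any number such that $\sup_h\|\widehat F^N(h)-F(h)\|\le\delta(\epsilon)$ implies $\mathbb D(\widehat{\mathcal S}^N,\mathcal S)\le\epsilon$.

**Theorem IV.4** *(Exponential convergence of $\widehat{\mathcal S}^N$ to $\mathcal S$):* Under Assumption IV.1, for all $\tau,\epsilon>0$ and $N\in\mathbb N$,
$$\mathbb P^N\big(G(h)\le\tau\text{ for all }h\in\widehat{\mathcal S}^N\big)\ge1-K^c\exp\Big(-\frac{\alpha\tau^2N}{40R^2}\Big),\tag{8}$$
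$$\mathbb P^N\big(\mathbb D(\widehat{\mathcal S}^N,\mathcal S)\le\epsilon\big)\ge1-K^c\exp\Big(-\frac{\alpha N}{10R^2}\max\Big\{\frac{\kappa(\epsilon)^2}4,\frac{\delta(\epsilon)^2}n\Big\}\Big).\tag{9}$$

*Proof.* Let $\Delta_N=\sup_h\|\widehat F^N(h)-F(h)\|_\infty$. By (5), $G\le2\Delta_N$ on $\widehat{\mathcal S}^N$. So (8) follows from Proposition IV.3 with $t=\tau/2$.

If $\mathbb D(\widehat{\mathcal S}^N,\mathcal S)>\epsilon$, then $2\Delta_N\ge\kappa(\epsilon)$ by the definition of $\kappa$, and $\sqrt n\,\Delta_N>\delta(\epsilon)$ by the definition of $\delta$. Proposition IV.3 now gives (9). ∎

**Remark IV.5** *(Comparison with (1)):* Take $A=LI$ and fix $L,D,R,\alpha$. In terms of the same modulus $\delta$, the sample size falls from order $n^2\log n$ to order $n\log n$. The latter is the order obtained in [2] for separable costs. In terms of $\kappa$, the order is $\log n$.

Both moduli are explicit when $F$ is $\mu$-strongly monotone, with CWE $h^*$. The standard choice is then $\delta(\epsilon)=\mu\epsilon$. Moreover,
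$$\mu\|h-h^*\|^2\le F(h)^\top(h-h^*)\le D\,\overline G(h),$$
so $\kappa(\epsilon)\ge\mu\epsilon^2/D$. For fixed $\mu$ and $\epsilon$, (9) therefore certifies with $O(\log n)$ samples the same event for which (1) needs order $n^2\log n$.

**Remark IV.6** *(Explicit constants):* We have not evaluated $c$. Omitting the chaining step gives a cruder but fully explicit bound. Suppose $\mathcal H'\subset\mathcal H$ is a union of $K'$ sets, on each of which $\|A(h-h')\|\le t/8$. Then
$$\mathbb P^N\Big(\sup_{h\in\mathcal H'}\|\widehat F^N(h)-F(h)\|_\infty>t\Big)\le6nK'\exp\Big(-\frac{\alpha Nt^2}{16R^2}\Big).\tag{10}$$
Indeed, $\widehat F_p^N-F_p$ varies by at most $t/4$ on each set. At a fixed point, (6) and $1+\sqrt8s\le3\sqrt{1+s^2}$ show that its absolute value exceeds $3t/4$ with probability at most $2e^{1-\nu t^2/(16R^2)}$. For $\mathcal H'=\mathcal H$, (7) allows $K'=\binom{n+j-1}{j}\le n^j$ with $j=\lceil(16\Lambda/t)^2\rceil$.

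### B. Optimality of the sample guarantee

From here to the end of Section IV, we take $A=LI$. Fix $n,D,L,R,\alpha$. Let $\mathfrak G$ be the class of games with at most $n$ paths, total demand $D$, and $L$-Lipschitz costs in $[0,R]$. An *estimator* is any rule, possibly randomized, that returns a flow from the network, the demands, the cost functions and $N$ samples. For $\tau>0$ and $\zeta\in(0,1/4]$, define:

- $N_{\rm SAA}$, the least $N$ such that in every game of $\mathfrak G$, with probability at least $1-\zeta$, all flows in $\widehat{\mathcal S}^N$ have gap at most $\tau$;
- $N_{\rm opt}$, the least $N$ for which some estimator, in every game of $\mathfrak G$, returns a flow of gap at most $\tau$ with probability at least $1-\zeta$.

Clearly $N_{\rm opt}\le N_{\rm SAA}$. We give three constructions, all with parallel paths and finite $\mathcal U$. The first is a standard testing argument.

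**Lemma IV.7** *(Flow-independent costs):* If $\tau\le R/12$, then $N_{\rm opt}\ge R^2\log(n/\zeta)/(576\alpha\tau^2)$.

*Proof.* Take one OD pair with $n$ paths, and put $t=3\tau/R\le1/4$. Under $\mathbb P_j$, let $B,v_1,\dots,v_n$ be independent Bernoulli variables with $\mathbb EB=\alpha$, $\mathbb Ev_j=1/2-t$, and $\mathbb Ev_p=1/2$ for $p\ne j$. Set $u=(B,Bv)$ and $C_p=RBv_p$. By (2), $\overline G(h)=3\tau(1-h_j/D)$.

Consider an estimator that succeeds with probability at least $1-\zeta$, and let $\mathcal E_j$ be the event that its output has $h_j\ge2D/3$. These events are disjoint, and $\mathbb P_j^N(\mathcal E_j)\ge1-\zeta$. Hence some $j\ne1$ has $\mathbb P^N_1(\mathcal E_j)\le\zeta/(n-1)$. Also
$$\operatorname{KL}(\mathbb P_j\|\mathbb P_1)=\alpha t\log\frac{1+2t}{1-2t}\le8\alpha t^2.$$
The data processing inequality gives
$$8\alpha t^2N\ge(1-\zeta)\log\frac{n-1}\zeta-\log2\ge\frac14\log\frac{n-1}\zeta\ge\frac18\log\frac n\zeta.\qquad∎$$

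The second construction shows that SAA pays the full term $\log K$.

**Proposition IV.8** *(Spurious empirical equilibria):* Let $LD\ge R$, $t=144\tau/R\le1/2$, and $\log K\ge360$. There is a game in $\mathfrak G$ with one OD pair such that, whenever $N\le\log K/(2160\alpha t^2)$, with probability greater than $1/2$ some $h\in\widehat{\mathcal S}^N$ has $\overline G(h)>\tau$.

*Proof.* We first construct a packing of the convex set $\mathcal H'=\{h\in\mathcal H\mid h_n\le D/2\}$. Put
$$d=n-1,\quad W=\min(d,k),\quad b=\lfloor d/W\rfloor,\quad\ell=\lfloor\sqrt{k/W}\rfloor,\quad q=1+b\ell.$$
Choose $W$ disjoint blocks of $b$ coordinates in $\mathbb R^d$. On each block, identify the $q$ symbols with the zero vector and the vectors having a single nonzero entry $i/(\ell W)$, $i\in[\ell]$. Lemma II.1(i) gives $J\ge q^{W/9}$ nonnegative vectors $x$, each with coordinate sum at most one. Their mutual distances are at least $1/(2\ell\sqrt W)\ge1/(2\sqrt k)$.

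With $\theta=\max(d,k)/W$, we have $q\ge\max(2,\sqrt\theta)$. Thus $K=\binom{d+k}W\le(2e\theta)^W\le q^{5W}$, and $J\ge K^{1/45}\ge e^8$. Map each $x$ to the flow with $h_p=\frac D2(x_p+1/d)$ for $p<n$. This gives $h^1,\dots,h^J\in\mathcal H'$ at mutual distances at least $2r$, where $r=D/(8\sqrt k)$.

Next we define the game. Let $\chi_j(h)=[1-\|h-h^j\|/r]_+$. Let $u=(B,\sigma)$, where $B$ is Bernoulli with mean $\alpha/4$ and $\sigma_1,\dots,\sigma_J$ are fair signs, all independent. Put
$$C_p=\frac{BR}2\quad(p<n),\qquad C_n=B\Big(\frac R2-12\tau+\frac R{12}\sum_j\sigma_j\chi_j(h)\Big).$$
The $\chi_j$ are positive on disjoint balls. So the costs lie in $[0,R]$, with Lipschitz constant at most $R/(12r)$. This is at most $L$ because $k\le2(LD/R)^2$. By (2), $F_p-F_n=3\tau$ for $p<n$. Hence $\overline G\ge3\tau/2$ on $\mathcal H'$.

Let $N'$ count the samples with $B=1$, and let $S_j$ be the sum of their $j$th signs. By Markov's inequality, $N'\le\nu$ with probability at least $3/4$. On that event, (2) applies to the empirical distribution and gives
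$$\nu\big(\widehat F_n^N(h)-\widehat F_1^N(h)\big)=\frac R{12}\Big(\sum_jS_j\chi_j(h)-tN'\Big).$$
Suppose $S_j\ge tN'$ for some $j$. The right side is then nonnegative at $h^j$. It is nonpositive at distance $r$ from $h^j$ along the segment to another center, since all $\chi_i$ vanish there. So it is zero at some point of $\mathcal H'$. All empirical costs are equal at that point, which therefore lies in $\widehat{\mathcal S}^N$.

It remains to show that such a $j$ is likely. Condition on a value $N'\le\nu$. Split the signs forming $S_j$ into at most $1+8t^2\nu$ groups, each of size at most $1/(4t^2)$. By the Paley–Zygmund inequality and symmetry, a group of size $i$ has sum at least $\sqrt i/2\ge ti$ with probability at least $3/32>e^{-3}$. Therefore
$$\mathbb P(S_j\ge tN'\mid N')\ge e^{-3-24t^2\nu}\ge e^{-3}J^{-1/2}.$$
The $S_j$ are conditionally independent, so some $j$ qualifies with conditional probability at least $1-\exp(-e^{-3}\sqrt J)>2/3$. Multiplying by $3/4$ proves the claim. ∎

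A different estimator could ignore these spurious solutions. The third construction defeats all estimators. It places every approximate equilibrium at the end of a hidden chain, and each sample omits a small fraction of the links of that chain.

Take $W$ OD pairs, each with demand $D/W$ and $q\ge(e/\eta)^2$ paths $(w,1),\dots,(w,q)$. Let $\mathcal C$ be a code from Lemma II.1(ii), write $|\mathcal C|=J+1$, and fix $o\in\mathcal C$. Identify a word $x$ with the set of paths $\{(w,x_w)\mid w\in[W]\}$, and put
$$z_x(h)=\frac1D\sum_{p\in x}h_p,\qquad\rho(h)=\min\{0.1,\max\{-0.1,\ 0.11-z_o(h)\}\}.$$
Thus $z_x$ is the measure of $x$ under the probability vector $h/D$. The intersection of two distinct words has measure at most $\eta$.

Let $E$ be a set of arcs on $\mathcal C$ in which each word $x$ has at most one predecessor $x^-$ and at most one successor $x^+$. Define the scores
$$g_o=\tfrac23,\qquad g_x(h,E)=z_x+(1+\rho)z_{x^-}+(1-\rho)z_{x^+}\quad(x\ne o),$$
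where a missing neighbor contributes zero.

**Lemma IV.9** *(High-scoring flows locate the end of the chain):* Let $x^0=o,x^1,\dots,x^J$ be an ordering of $\mathcal C$, and let $E^*=\{(x^{j-1},x^j)\mid j\in[J]\}$. For $h\in\mathcal H$, write $z_j=z_{x^j}(h)$, $g_j=g_{x^j}(h,E^*)$, $g^*=\max_jg_j$, and
$$\mathcal B=\{j\mid g_j\ge g^*-0.02\}.$$
If the paths outside $\bigcup_{j\in\mathcal B}x^j$ carry total flow at most $\eta D$, then $z_J\ge1-\eta$.

*Proof.* Put $z_{J+1}=0$ and $T_j=z_{j-1}+z_j+z_{j+1}$ for $j\in[J]$. Then $0.9T_j\le g_j\le1.1T_j$. Since $g^*\ge2/3$, each $j\in\mathcal B\setminus\{0\}$ has $T_j>0.58$.

The measures of at most six distinct words sum to at most $1+15\eta=1.03$. So two indices in $\mathcal B\setminus\{0\}$ differ by at most two. Hence $\mathcal B\subset\{0,i-1,i,i+1\}$ for some $i\in[J]$. The hypothesis now gives
$$\sum_{j\in\mathcal B}z_j\ge1-\eta,\qquad z_j\le\eta+4\eta=0.01\quad(j\notin\mathcal B).\tag{11}$$

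Suppose $0\in\mathcal B$. Then $g^*<0.69$, so $T_j<0.77$ for all $j\in[J]$. By (11), $z_0\ge1-\eta-T_i>0.21$, and so $\rho=-0.1$. Let $j=\max\mathcal B$. If $j\le1$, then $T_1\ge1-\eta$, which is impossible. If $j\ge2$, then
$$g_{j-1}-g_j=0.9z_{j-2}+0.1(z_{j-1}+z_j)-1.1z_{j+1}\ge0.1T_j-1.2z_{j+1}>0.02.$$
This contradicts $j\in\mathcal B$.

Thus $0\notin\mathcal B$, so $z_0\le0.01$ and $\rho=0.1$. Let $j=\min\mathcal B$. If $j<J$, then
$$g_{j+1}-g_j=0.9z_{j+2}+0.1(z_j+z_{j+1})-1.1z_{j-1}\ge0.1T_j-1.2z_{j-1}>0.02,$$
again a contradiction. So $\mathcal B=\{J\}$, and (11) completes the proof. ∎

**Proposition IV.10** *(Lower bound for all estimators):* Put $\omega=100\tau/\eta$ and assume $3\omega\le R$. Let $W,q$ be integers with $1\le W\le(LD/(4\omega))^2$, $q\ge(e/\eta)^2$ and $Wq\le n$. Then $N_{\rm opt}\gtrsim\alpha^{-1}W\log q$.

*Proof.* Let $V_p(h,E)$ be the maximum of $g_x(h,E)$ over the words $x$ containing $p$, or zero if there are none. The uncertainty is either an arc set $E$ or a blank symbol $\dagger$. The costs are
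$$C_p(h,E)=\omega\,(3-V_p(h,E)),\qquad C_p(h,\dagger)=0.$$
The functions $z_x$ and $\rho$ are $(\sqrt W/D)$-Lipschitz. Hence $V_p$ takes values in $[0,3]$ and is $(4\sqrt W/D)$-Lipschitz. The game therefore lies in $\mathfrak G$ under any distribution of $u$.

Each ordering in Lemma IV.9 defines a distribution. With probability $1-\alpha$, let $u=\dagger$. Otherwise, let $u=E$ be obtained from $E^*$ by deleting each arc independently with probability $1/200$. By (2), $F_p(h)=\omega(3-\mathbb E_EV_p(h,E))$.

Deleting arcs never raises a score, and it lowers each score by at most $2/200$ in expectation. Thus
$$V_p(h,E^*)-0.01\le\mathbb E_EV_p(h,E)\le V_p(h,E^*).$$
Every OD pair has a path with $V_p(h,E^*)=g^*$. A path outside $\bigcup_{j\in\mathcal B}x^j$ has $V_p(h,E^*)<g^*-0.02$, so its excess cost is at least $0.01\omega=\tau/\eta$. Lemma IV.9 therefore gives
$$\overline G(h)\le\tau\quad\Longrightarrow\quad z_{x^J}(h)\ge1-\eta.\tag{12}$$
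At most one word can have $z_x(h)>0.8$. A successful estimator thus identifies the last word $x^J$.

Now draw the ordering of $\mathcal C\setminus\{o\}$ uniformly at random. Let $N'$ count the nonblank samples, and let $U$ count the arcs of $E^*$ that appear in none of them. The observed arcs split $\mathcal C$ into $U+1$ chains, counting single words as chains. One of these starts at $o$.

All orderings containing the observed arcs have the same likelihood. Given the data, the other $U$ chains therefore appear in uniformly random order. Any guess of $x^J$ is correct with conditional probability at most $1/\max(U,1)\le2/(U+1)$.

Given $N'$, the variable $U$ is binomial with parameters $J$ and $200^{-N'}$. Hence
$$\mathbb E\Big[\frac2{U+1}\ \Big|\ N'\Big]\le\frac{2\cdot200^{N'}}{J+1}.$$
Suppose $\nu\le\log(J+1)/(8\log200)$. With probability at least $3/4$, we have $N'\le4\nu$, and then $200^{N'}\le\sqrt{J+1}$. Since $J+1\ge\sqrt q>64$, the success probability is at most $1/4+2/\sqrt{J+1}\le1/2$. For every estimator, the same bound then holds under some fixed ordering. The claim follows from $\log(J+1)\ge\frac\eta2W\log q$. ∎

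Combining the three constructions with Theorem IV.4 gives the main result of this subsection.

**Theorem IV.11** *(Exact sample complexity):* There is a universal $c_0>0$ such that the following holds for all $n\ge2$, $D,L,R>0$, $\alpha\in(0,1)$, $\zeta\in(0,1/4]$ and $0<\tau\le c_0R$.

(i) With $k=\lceil(LD/R)^2\rceil$,
$$N_{\rm SAA}\asymp\frac{R^2}{\alpha\tau^2}\Big(\log\binom{n+k-1}k+\log\frac1\zeta\Big).$$
The lower bound already holds for games with one OD pair.

(ii) If $LD\le R$ or $n\ge(LD/\tau)^3$, then
$$N_{\rm opt}\asymp N_{\rm SAA}\asymp\frac{L^2D^2\log n+R^2\log(n/\zeta)}{\alpha\tau^2}.$$

*Proof.* Both upper bounds follow from (8), using $\log K\le(1+(LD/R)^2)\log n$ for (ii).

For the lower bound in (i), suppose first that $LD<R$ or $\log K<360$. Then $\log K\lesssim\log n$, and Lemma IV.7 suffices. Otherwise, take the larger of the bounds from Lemma IV.7 and Proposition IV.8.

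For (ii), let $c_3$ be a large universal constant. If $LD\le R$ or $LD\le c_3\tau$, then $LD\lesssim R$, and Lemma IV.7 again suffices. Otherwise $n^{1/3}\ge LD/\tau>c_3$. Take
$$W=\lfloor(LD/(4\omega))^2\rfloor\le n^{2/3},\qquad q=\lfloor n^{1/3}\rfloor.$$
For $c_3$ large and $c_0$ small, Proposition IV.10 applies and gives $N_{\rm opt}\gtrsim L^2D^2\log n/(\alpha\tau^2)$. Lemma IV.7 supplies the remaining term. ∎

**Remark IV.12** *(Lower bounds for the distance):* Each construction has an $\epsilon$ with $\kappa(\epsilon)\ge\tau$ for which the same lower bound applies to reaching $\operatorname{dist}(h,\mathcal S)\le\epsilon$. So the sample size given by (9) in terms of $\kappa$ is also sharp in the worst case.

In the first two constructions, $\mathcal S$ is a single vertex of $\mathcal H$, and $\epsilon=D/3$ works. In the third, let $v$ be the flow supported on $x^J$, and put $r_0=D\sqrt{2\eta/W}$. By (12), $\overline G(h)\le\tau$ implies
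$$\|h-v\|^2\le\|h-v\|_1\|h-v\|_\infty\le r_0^2.$$
Hence $\kappa(2r_0)\ge\tau$. A flow within $2r_0$ of $\mathcal S$ has $z_{x^J}\ge1-3\sqrt{2\eta}>0.8$, and so it identifies $x^J$.

### C. Sparse approximation for few OD pairs

The proof of Theorem IV.11(ii) uses order $(LD/\tau)^2$ OD pairs. With few pairs, SAA can be beaten. The reason is that some approximate equilibrium then uses a number of paths only linear in $LD/\tau$, up to a factor $\log n$.

**Lemma IV.13** *(Sparse approximate equilibria):* Let $F:\mathcal H\to[m,M]^n$ be any map with $L$-Lipschitz components, and let $G$ be its gap. For each $\tau>0$, some flow with $G(h)\le\tau$ uses at most $|\mathcal W|+54(LD/\tau)\log(2n)$ paths.

*Proof.* Put $\ell=\sqrt{2\log(2n)}$ and $\sigma=\tau/(9L\ell)$. Choose $\lambda>0$ with $(D+2\sigma\ell)/\lambda\le L\sigma\ell$. Let $\Pi$ be the Euclidean projection onto $\mathcal H$, and let $g$ be standard normal in $\mathbb R^n$.

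The map $y\mapsto\mathbb EF(\Pi(\sigma g-\lambda y))$ is continuous from $[m,M]^n$ to itself. Let $y$ be a fixed point, and put $Y=\Pi(\sigma g-\lambda y)$. Each $F_p(Y)$ is an $L\sigma$-Lipschitz function of $g$ with mean $y_p$. Gaussian concentration gives $\mathbb E\|F(Y)-y\|_\infty\le L\sigma\ell$. Likewise $\mathbb E\|g\|_\infty\le\ell$.

For $p\in\mathcal P_w$, the projection has the form $Y_p=[\sigma g_p-\lambda y_p-t_w]_+$ for some threshold $t_w$. If $Y_p>0$ and $p'\in\mathcal P_w$, then $Y_{p'}\le D$ implies $y_p-y_{p'}\le(D+2\sigma\|g\|_\infty)/\lambda$. Therefore
$$\mathbb EG(Y)\le2L\sigma\ell+(D+2\sigma\ell)/\lambda\le\tau/3.$$

Almost everywhere, the Jacobian of $\Pi$ is an orthogonal projector of rank $|\operatorname{supp}Y|-|\mathcal W|$. Gaussian integration by parts, used as in [17], gives
$$\mathbb E\big[|\operatorname{supp}Y|-|\mathcal W|\big]=\sigma^{-1}\mathbb E[g^\top Y]\le D\ell/\sigma.$$
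By Markov's inequality, with probability at least $1/3$ we have both $G(Y)\le\tau$ and $|\operatorname{supp}Y|-|\mathcal W|\le3D\ell/\sigma=54(LD/\tau)\log(2n)$. ∎

**Proposition IV.14** *(Sample guarantee for sparse flows):* Put $s=|\mathcal W|+\lceil108(LD/\tau)\log(2n)\rceil$ and $j=\lceil(64LD/\tau)^2\rceil$. For every sample, some flow uses at most $s$ paths and has $\widehat G^N(h)\le\tau/2$. With probability at least $1-\zeta$, all such flows have $G(h)\le\tau$, provided that
$$N\ge\frac{256R^2}{\alpha\tau^2}\Big(s\log\big(n(j+1)\big)+\log\frac{6n}\zeta\Big).$$

*Proof.* Existence follows from Lemma IV.13 applied to $\widehat F^N$ with accuracy $\tau/2$.

Let $\mathcal H'$ be the set of flows using at most $s$ paths. By (7), for each $h\in\mathcal H'$ the point $Ah$ is within $\tau/64$ of a point of $\mathcal Z_j$ built from at most $s$ distinct paths. There are at most $(n(j+1))^s$ such grid points. Apply (10) with $t=\tau/4$, and then (5). ∎

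For instance, take one OD pair, fix $\tau/R\le c_0$ and $\zeta$, and let $LD/R$ grow with $n=\lceil(LD/\tau)^3\rceil$. By Theorem IV.11, SAA needs order $\alpha^{-1}(LD/R)^2\log n$ samples. The sparse estimator needs at most order $\alpha^{-1}(LD/R)\log^2n$. We make no claim about the time needed to compute it.

## V. Example

When many paths share edges, the Euclidean constant $L$ can itself grow with $n$. The matrix in Assumption IV.1 avoids this growth. Let $B$ be the edge-path incidence matrix, and suppose
$$C_p(h,u)=\sum_{e\in p}c_e\big((Bh)_e,u\big).$$
Assume each edge cost lies in $[0,R_0]$ and is $L_0$-Lipschitz in its load. Edge costs may be arbitrarily dependent.

If every path has at most $\ell$ edges, we may take $R=\ell R_0$ and, by the Cauchy–Schwarz inequality, $A=L_0\sqrt\ell\,B$. Then $\Lambda\le\ell L_0D$, so $k\le k_0:=\lceil(L_0D/R_0)^2\rceil$ regardless of the size of the network.

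Consider a square grid traversed from one corner to the opposite corner in $\ell$ steps. It has $n=\binom\ell{\ell/2}\le2^\ell$ paths. By (8), all empirical equilibria have gap at most $\theta R$ with probability $1-\zeta$ once
$$N\ge\frac{40}{\alpha\theta^2}\Big(c\,k_0\,\ell\log2+\log\frac1\zeta\Big).$$
This sample size is linear in $\ell$, although the number of paths, which governs (1), is exponential in $\ell$.

## VI. Conclusions

For bounded Lipschitz costs, we determined up to universal constants the number of samples that SAA needs to approximate a CVaR-based Wardrop equilibrium. With the other parameters fixed, this number is logarithmic in the number of paths. It is minimax optimal when $LD\le R$ or $n\ge(LD/\tau)^3$, while a sparse estimator can do better on networks with few OD pairs. The minimax rate in the remaining parameter range is open, as is the rate for a prescribed number of OD pairs. Our flow-dependent lower bounds use costs that are not monotone, so monotone games may admit smaller sample sizes.
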